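# How accurate must the line search be in Polak-Ribière-Polyak type conjugate gradient methods?

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we determine how the speed of modified Polak-Ribière-Polyak (PRP) conjugate gradient methods depends on the tolerance $\sigma\le1/2$ of the strong Wolfe line search. The objective is a quadratic with spectrum in $[1,\kappa]$, arithmetic is exact, and no periodic or Powell restarts are used. For a fixed, sufficiently small target accuracy, the worst-case number of iterations has order $\min\{\kappa,\sqrt\kappa\,e^{\Theta(\sigma\kappa)}\}$. We prove this for the first two methods of Sun and Liu (J. Inequal. Appl. 2015:125, 2015) and for the basic formulas of Cheng, Zhang-Zhou-Li, Hager-Zhang and Dai-Kou. Thus the $\sqrt\kappa$ complexity survives if and only if $\sigma=O(1/\kappa)$, and a large multiple of $(\log\kappa)/\kappa$ already gives the complexity of steepest descent. The lower bound holds for every method that takes the PRP direction after an exact step and responds to a step error in a Lipschitz way. We also show that the two-term method of Sun and Liu, with the Fletcher-Reeves numerator and $\mu>0$, needs only $O((\sqrt\kappa+\sigma\kappa)\log(1/\varepsilon))$ iterations. This bound extends to nonquadratic functions when the relative line search errors are no smaller than the relative variation of the Hessian.

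**Keywords:** conjugate gradient method; Wolfe line search; sufficient descent property; iteration complexity

## 1 Introduction

We are concerned with the problem

$$\min f(x),\quad x\in\mathcal R^n,\tag{1}$$

where $f$ is smooth with gradient $g$. A conjugate gradient method starts from $d_0=-g_0$ and computes

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_{k+1}=-g_{k+1}+\beta_{k+1}d_k.\tag{2}$$

Write $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. The PRP [1, 2], Hestenes-Stiefel (HS) [3] and Fletcher-Reeves (FR) [4] parameters are

$$\beta_{k+1}^{\rm PRP}=\frac{g_{k+1}^\top y_k}{\|g_k\|^2},\qquad \beta_{k+1}^{\rm HS}=\frac{g_{k+1}^\top y_k}{d_k^\top y_k},\qquad \beta_{k+1}^{\rm FR}=\frac{\|g_{k+1}\|^2}{\|g_k\|^2}.$$

We measure the error of the line search by $r_k=g_{k+1}^\top d_k/|g_k^\top d_k|$. The strong Wolfe conditions are

$$f(x_{k+1})\le f(x_k)+\rho\alpha_kg_k^\top d_k,\qquad |r_k|\le\sigma,\tag{3}$$

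with $0<\rho<1/2$ and $0\le\sigma<1$. The Wolfe conditions replace the second inequality by $r_k\ge-\sigma$.

Gilbert and Nocedal [5] proved global convergence for $\beta^{\rm PRP+}=\max\{\beta^{\rm PRP},0\}$ under the Wolfe conditions and a sufficient descent assumption. Later work built sufficient descent into the direction. Hager and Zhang (HZ) [6] and Dai and Kou (DK) [7] use

$$\beta_{k+1}=\beta_{k+1}^{\rm HS}-b\,\frac{\|y_k\|^2g_{k+1}^\top d_k}{(d_k^\top y_k)^2}\tag{4}$$

with $b=2$ and $b=1$, respectively. Descent versions of the PRP method were given by Cheng [8], Zhang *et al.* [9] and Yu *et al.* [10]. To pass from the strong Wolfe search to the cheaper Wolfe search, Sun and Liu [11] put

$$D_k=\|g_k\|^2+\mu|g_{k+1}^\top d_k|,\qquad \beta_{k+1}^{\rm M}=\frac{g_{k+1}^\top y_k}{D_k},\qquad \nu_k=\frac{g_{k+1}^\top d_k}{D_k},$$

where $\mu\ge0$, and proposed three directions, the last with a parameter $t>1$:

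$$\begin{aligned}
\text{TMPRP1:}\quad d_{k+1}&=-g_{k+1}+\beta_{k+1}^{\rm M}\Big(d_k-\frac{g_{k+1}^\top d_k}{\|g_{k+1}\|^2}g_{k+1}\Big),\\
\text{TMPRP2:}\quad d_{k+1}&=-g_{k+1}+\beta_{k+1}^{\rm M}d_k-\nu_ky_k,\\
\text{TMPRP3:}\quad d_{k+1}&=-g_{k+1}+\big(\beta_{k+1}^{\rm M}-t\nu_k\|y_k\|^2/D_k\big)d_k+\nu_k(y_k-s_k).
\end{aligned}$$

For $\mu=0$, the first two are the methods of [8] and [9].

All these methods are designed to agree with the PRP method under exact line searches. On a quadratic with condition number $\kappa$ they then need $\Theta(\sqrt\kappa\log(1/\varepsilon))$ iterations in the worst case [12], against $\Theta(\kappa\log(1/\varepsilon))$ for steepest descent. Global convergence theorems do not say how much of this advantage is left when the search is inexact.

Several results bear on this question. Crowder and Wolfe [13] and Powell [14] showed that a nonstandard first direction generally replaces finite termination by linear convergence. Kawamura and Volz [15] and Lenard [16] studied restarted methods with inaccurate searches. On nonquadratic strongly convex functions, classical conjugate gradient methods can be no faster than steepest descent even with exact searches; see Nemirovsky and Yudin [17] and Das Gupta *et al.* [18], who leave inexact searches for future work. Karimi and Vavasis [19] recover acceleration by switching to accelerated gradient steps. For the linear method, rounding errors and inexact matrix products are treated in [20, 21]. We know of no published matching bounds in terms of $\kappa$ and the Wolfe tolerance.

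In this paper, we prove that for each fixed small $\varepsilon$ the worst-case iteration count $N$ on quadratics satisfies

$$c\min\{\kappa,\sqrt\kappa\,e^{c\sigma\kappa}\}\le N\le C\min\{\kappa,\sqrt\kappa\,e^{C\sigma\kappa}\}\tag{5}$$

for TMPRP1, TMPRP2, HZ and DK. The lower bound also covers PRP, PRP+, HS and TMPRP3, and no fixed choice of $\mu$ avoids it. A slightly short step makes two later gradients negatively correlated, and the PRP numerator responds by increasing $\beta$. These increases accumulate, and subsequent exact steps do not remove them. With the FR numerator, in contrast, the denominator $D_k$ absorbs each error as it occurs, and a tolerance of order $\kappa^{-1/2}$ is enough.

Section 2 proves the upper bound in (5) and analyzes the modified FR method. Section 3 constructs the examples for the lower bound. Section 4 contains concluding remarks.

## 2 PRP-type methods and a modified FR method

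Unless stated otherwise, $f(x)=\frac12x^\top Ax$ with $I\preceq A\preceq\kappa I$. Put $\|v\|_A^2=v^\top Av$ and

$$F_k=2f(x_k),\quad G_k=\|g_k\|^2,\quad v_k=d_k/G_k,\quad \tau_k=\alpha_kG_k,$$

$$V_k=\|v_k\|^2,\quad Q_k=\|v_k\|_A^2,\quad \vartheta_k=-g_k^\top v_k,\quad p_k=\frac{g_{k+1}^\top y_k}{G_{k+1}}=1-\frac{g_{k+1}^\top g_k}{G_{k+1}}.$$

Then $\|x_k\|^2\le F_k\le G_k$, $V_k\le Q_k$, and

$$x_{k+1}=x_k+\tau_kv_k,\qquad \tau_kQ_k=(1+r_k)\vartheta_k,\qquad F_k-F_{k+1}=(1-r_k)\vartheta_k\tau_k.\tag{6}$$

So $r_k$ is the relative error of the step size. For $\sigma\le1-2\rho$, condition (3) is equivalent to $|r_k|\le\sigma$. We write $a\lesssim b$ or $a=O(b)$ for $|a|\le Cb$, and $a\asymp b$ if $cb\le a\le Cb$, with positive constants $c,C$.

**Definition 2.1** For a given method, $N(\kappa,\sigma,\varepsilon)$ is the supremum of the number of indices $k\ge0$ with $F_k>\varepsilon^2F_0$. It is taken over all $n$, $A$, $x_0$ and all runs with $|r_k|\le\sigma$.

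The following conditions on a method refer to steps with $|r_k|\le1/2$ and involve a constant $C_0\ge1$. The lower bound uses (P1) and (P2), and the upper bound uses (P3).

**Assumptions**

(P1) If $r_k=0$ and $g_{k+1}^\top y_k>0$, then (2) holds with $\beta_{k+1}$ between $\beta_{k+1}^{\rm PRP}$ and $\beta_{k+1}^{\rm HS}$.

(P2) If $\vartheta_k=1$ and $\|g_{k+1}\|\ge2\|g_k\|$, then

$$d_{k+1}=-(1+a_1)g_{k+1}+(1+a_2)\beta_{k+1}^{\rm PRP}d_k+a_3g_k,\qquad |a_i|\le C_0|r_k|.$$

(P3) For all $k$, $\vartheta_k=1$ and $d_{k+1}=-g_{k+1}+\beta_{k+1}d_k+w_k$, where

$$\|w_k\|\le C_0|r_k|\|y_k\|,\qquad |\beta_{k+1}-\beta_{k+1}^{\rm PRP}|\,G_k\le C_0|r_k|\|y_k\|(\|y_k\|+\|g_{k+1}\|).$$

When $g_{k+1}^\top y_k\le0$, the truncated step $\beta_{k+1}=0$, $w_k=0$ is also allowed.

**Lemma 2.1** *Conditions* (P1) *and* (P2) *hold for* PRP, PRP+, HS, HZ, DK *and* TMPRP1–3. *Condition* (P3) *holds for* TMPRP1 *and* TMPRP2, *and for* HZ *and* DK *after a rescaling of the directions that leaves the iterates unchanged. The constant $C_0$ depends only on $\mu$ and $t$.*

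*Proof* Condition (P1) is immediate from the formulas. In the situation of (P2),

$$\tfrac12\le p_k\le\tfrac32,\qquad \|y_k\|^2\le\tfrac92g_{k+1}^\top y_k,\qquad d_k^\top y_k=(1+r_k)G_k,\qquad D_k=(1+\mu|r_k|)G_k.$$

Substitution gives (P2). For the term $\nu_ks_k$ in TMPRP3 we also use $(1+r_k)\alpha_kG_k=s_k^\top y_k\le\|y_k\|^2$.

For TMPRP1 and TMPRP2, $\vartheta_k=1$, $\|w_k\|\le|r_k|\|y_k\|$ and $\beta_{k+1}=\beta_{k+1}^{\rm PRP}/(1+\mu|r_k|)$. This gives (P3).

In (4), the vector $\beta_{k+1}d_k$ does not depend on the length of $d_k$, so we may divide each new direction by its own $\vartheta$. Let $\vartheta_k=1$ and $z=|r_k|\|y_k\|/((1+r_k)\|g_{k+1}\|)$. Before the division, $|\vartheta_{k+1}-1-bz^2|\le z$. Hence $\vartheta_{k+1}\ge(1+z^2)/2$ and $|1-1/\vartheta_{k+1}|\le4z$. Now (P3) follows with $w_k=(1-1/\vartheta_{k+1})g_{k+1}$. □

**Theorem 2.1** *Suppose that* (P3) *holds and $0<\varepsilon<1$. There is a constant $C=C(C_0,\varepsilon)$ such that*

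$$N(\kappa,\sigma,\varepsilon)\le C\min\{\kappa,\sqrt\kappa\,e^{C\sigma\kappa}\}\qquad(\kappa\ge2,\ 0\le\sigma\le1/2).$$

*Proof* Constants in this proof depend on $C_0$ and $\varepsilon$. Scale the run so that $F_0=1$, and suppose that $F_m>\varepsilon^2$. For $k\le m$ we have $F_k\asymp1$ and $G_k\gtrsim1$. For $k<m$, (6) gives

$$\tau_kQ_k\asymp1,\qquad \sum_k\tau_k\le2,\qquad \|y_k\|^2\le\kappa\tau_k^2Q_k\lesssim\kappa\tau_k.$$

Step I. A bound on the step sizes. By (P3), $|\beta_{k+1}|G_k\lesssim\|y_k\|(\|g_{k+1}\|+\sigma\|y_k\|)$. Since $\|d_k\|_A=G_k\sqrt{Q_k}$,

$$G_{k+1}^2Q_{k+1}=\|d_{k+1}\|_A^2\lesssim\kappa(G_{k+1}+\sigma^2\kappa\tau_k).\tag{7}$$

Thus either $\kappa\tau_k\ge G_{k+1}$ or $\kappa\tau_{k+1}\gtrsim G_{k+1}$. So $\tau_k+\tau_{k+1}\gtrsim1/\kappa$, and $m\lesssim\kappa$.

Put $\gamma=\sigma\kappa$. By this bound and monotonicity in $\sigma$, it remains to treat large $\kappa$ and $1\le\gamma\le\log\kappa$. Then $\sigma\le1/4$ and $\sigma^2\kappa\le1$. From (7), $d_0=-g_0$ and $g_{k+1}=g_k+y_k$, we get

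$$G_k+G_{k+1}\lesssim\kappa\tau_k\qquad(k<m).\tag{8}$$

Step II. A bound on $q_k=\beta_{k+1}G_k/G_{k+1}$. For $k\ge1$, take the inner product of $g_k=-d_k+G_kq_{k-1}v_{k-1}+w_{k-1}$ with $g_{k+1}$:

$$g_{k+1}^\top g_k=G_k(q_{k-1}r_{k-1}-r_k)+q_{k-1}\frac{\tau_k}{\tau_{k-1}}d_k^\top y_{k-1}+g_{k+1}^\top w_{k-1}.$$

By (P3) and (8), $d_k^\top y_{k-1}=O(\gamma\tau_{k-1})$ unless the step was truncated, in which case $q_{k-1}=0$. The last term is $O(\gamma\sqrt{\tau_k\tau_{k-1}})$. For $k=0$ we have $g_1^\top g_0=-r_0G_0$. Moreover, $|q_k-1|\le|p_k-1|+O(\gamma\tau_k)$, also for a truncated step. With $\tau_{-1}=q_{-1}=0$, it follows that

$$|q_k-1|\le b_k(1+|q_{k-1}|),\qquad b_k=C\gamma(\tau_k+\tau_{k-1}),\qquad \sum_kb_k\lesssim\gamma.\tag{9}$$

Iterating $1+|q_k|\le2+b_k(1+|q_{k-1}|)$ and using $b_k\le e^{b_k}/2$, we obtain $1+|q_k|\le e^{O(\gamma)}$.

Step III. A bound on the directions. For $F=x^\top Ax>0$, define $Z>0$ by

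$$Z(x,v)^2=F\|v\|^2+x^\top v+1=\Big\|\sqrt F\,v+\frac{x}{2\sqrt F}\Big\|^2+1-\frac{\|x\|^2}{4F}.$$

This function is $\sqrt F$-Lipschitz in $v$. The numbers $Z_k=Z(x_k,v_k)$ satisfy $Z_0=1$ and $Z_k^2\asymp1+V_k$. Let $v_k'=v_k-g_{k+1}/G_{k+1}$. By (6),

$$\|v_k'\|^2=V_k+\frac{1-2r_k}{G_{k+1}},\qquad Z(x_{k+1},v_k')^2=Z_k^2+r_k\Big(\tau_kV_k-\frac{2F_{k+1}}{G_{k+1}}\Big)=Z_k^2+O(\sigma).\tag{10}$$

Since $\kappa\tau_k\gtrsim1$, both $\sigma$ and $\|w_k\|$ are $O(b_k)$. Also $v_{k+1}-v_k'=(q_k-1)v_k+w_k/G_{k+1}$. Therefore

$$\|v_{k+1}-v_k'\|\lesssim b_k(1+|q_{k-1}|)Z_k,\qquad Z_{k+1}\le\big(1+Cb_k(1+|q_{k-1}|)\big)Z_k.\tag{11}$$

We have $\tau_k\lesssim\min\{1,1/V_k\}\lesssim Z_k^{-2}$. By Step II, there is therefore a number $Z_*=e^{O(\gamma)}>1$ such that $Z_{k-2},Z_{k-1}\ge Z_*$ implies $|q_{k-1}|\le2$. Given $k\le m$, let $j\le k$ be the last index with $Z_j<Z_*$. By (11), the first three steps after $j$ increase $Z$ by a factor of at most $e^{O(\gamma)}$. The remaining steps increase it by at most $\exp(3C\sum_i b_i)$. Hence $Z_k\le e^{O(\gamma)}$.

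Step IV. Summation. By (9) and (11), all the norms $\|v_k\|$ and $\|v_k'\|$, and the sum $\sum_k\|v_{k+1}-v_k'\|$, are at most $e^{O(\gamma)}$. So (10) gives

$$\sum_{k<m}\frac{1-2r_k}{G_{k+1}}=V_m-V_0+\sum_{k<m}\big(\|v_k'\|^2-V_{k+1}\big)\le e^{O(\gamma)}.$$

By (8), $\sum_{k<m}G_{k+1}\lesssim\kappa$. The Cauchy-Schwarz inequality yields $m^2\lesssim\kappa e^{O(\gamma)}$. □

Section 3 shows that the exponential cannot be removed. We first show that it disappears when the numerator in TMPRP1 is changed.

**TMFR method** (Two-term modified FR method)

Step 0. Choose $x_0$ and $\mu>0$. Put $d_0=-g_0$ and $k=0$, and stop if $g_0=0$.

Step 1. Find a Wolfe step $\alpha_k$ and put $x_{k+1}=x_k+\alpha_kd_k$. Stop if $g_{k+1}=0$.

Step 2. Put

$$d_{k+1}=-g_{k+1}+\frac{\|g_{k+1}\|^2}{D_k}\Big(d_k-\frac{g_{k+1}^\top d_k}{\|g_{k+1}\|^2}g_{k+1}\Big).$$

Step 3. Increase $k$ by one and return to Step 1.

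For any $f$, this method has $\vartheta_k=1$. With $q_k=1/(1+\mu|r_k|)$ and $\tilde v_k=v_k-r_kg_{k+1}/G_{k+1}$, which is orthogonal to $g_{k+1}$, it satisfies

$$v_{k+1}=q_k\tilde v_k-\frac{g_{k+1}}{G_{k+1}},\qquad V_{k+1}=q_k^2V_k+\frac{1-q_k^2r_k^2}{G_{k+1}}.\tag{12}$$

**Remark 2.1** The ingredients of the method are known. The parameter is the VFR parameter of Wei *et al.* recalled in [11], and $\mu=0$ gives the method of [22]. Global convergence follows in the usual way for nonconvex $f$ with a bounded level set and a Lipschitz gradient. If $\inf G_k>0$, then $V_k=O(k+1)$ by (12), contrary to the Zoutendijk condition $\sum1/V_k<\infty$ [11, Lemma 2.2]. What is new is the rate.

For the rate we allow $f$ to be nonquadratic.

(H) The function $f$ is $C^2$, $f(0)=0$ and $g(0)=0$. On a convex set containing $0$ and the iterates, $A\preceq\nabla^2f\preceq(1+\eta)A$, where $I\preceq A\preceq\kappa I$ and $\eta\ge0$. The steps satisfy (3) and $|r_k|\ge\eta$.

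For a quadratic, $\eta=0$ and the last requirement is void.

**Lemma 2.2** *Under* (H), *the* TMFR *method satisfies*

$$F_kV_k\le3+16/\mu,\qquad G_kQ_k\le\tfrac43(1+6/\mu)^2\kappa.$$

*Proof* Write $r=|r_k|$ and $q=q_k$, so that $\eta\le r<1$ and $1-q=q\mu r$. Taylor's formula gives $\tau_kQ_k\le1+r_k\le(1+\eta)\tau_kQ_k$. It also gives

$$|\tau_kQ_k-1|\le3r,\qquad F_k-F_{k+1}\ge(1-3r)\tau_k,\qquad \|y_k-\tau_kAv_k\|\le\eta\tau_k\sqrt{\kappa Q_k}.\tag{13}$$

Both $F_k$ and $x_k^\top g_k$ lie between $\|x_k\|_A^2$ and $(1+\eta)\|x_k\|_A^2$. In particular, $\|x_k\|^2\le\|x_k\|_A^2\le x_k^\top g_k\le G_k$.

Let $H_k=F_kV_k+x_k^\top v_k$, so that $H_0\le\eta$. From (13) and $\tau_kV_k\le2$,

$$F_{k+1}\|\tilde v_k\|^2+x_{k+1}^\top\tilde v_k\le F_{k+1}V_k+x_{k+1}^\top v_k+r\le H_k+7r.$$

By (12),

$$H_{k+1}=q^2F_{k+1}\|\tilde v_k\|^2+q\,x_{k+1}^\top\tilde v_k+\frac{F_{k+1}-x_{k+1}^\top g_{k+1}}{G_{k+1}}\le q(H_k+7r)+r.$$

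With $\bar H=1+8/\mu$, this implies

$$H_{k+1}-\bar H\le q_k(H_k-\bar H).\tag{14}$$

Hence $H_k\le\bar H$. The first claim follows because $|x_k^\top v_k|\le(1+F_kV_k)/2$.

Next, let $Y_\pm(g,v)=(\|g\|^2\|v\|_A^2\pm g^\top Av+\kappa)^{1/2}$. Completing the square in two ways,

$$Y_\pm^2=\Big\|\|g\|v\pm\frac{g}{2\|g\|}\Big\|_A^2+\kappa-\frac{\|g\|_A^2}{4\|g\|^2}=\Big\|\|v\|_Ag\pm\frac{Av}{2\|v\|_A}\Big\|^2+\kappa-\frac{\|Av\|^2}{4\|v\|_A^2}.$$

Thus $Y_\pm$ is convex in $v$, is $\|g\|$-Lipschitz in $v$ for the $A$-norm, and is $\|v\|_A$-Lipschitz in $g$. Expansion gives

$$Y_-(g+Av/\|v\|_A^2,\,v)=Y_+(g,v),\qquad Y_+(g,\,v-g/\|g\|^2)=Y_-(g,v).$$

By (13) and the definition of $\tilde v_k$,

$$\sqrt{Q_k}\,\|y_k-Av_k/Q_k\|\le5r\sqrt\kappa,\qquad \|g_{k+1}\|\|\tilde v_k-v_k\|_A\le r\sqrt\kappa.$$

So $Y_k=Y_+(g_k,v_k)$ satisfies $Y_0=\sqrt\kappa$ and

$$Y_{k+1}=Y_-(g_{k+1},q\tilde v_k)\le q(Y_k+6r\sqrt\kappa)+(1-q)\sqrt\kappa.$$

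With $\bar Y=(1+6/\mu)\sqrt\kappa$, this reads

$$Y_{k+1}-\bar Y\le q_k(Y_k-\bar Y).\tag{15}$$

Hence $Y_k\le\bar Y$. Finally, $Y_k^2\ge G_kQ_k-\sqrt{\kappa G_kQ_k}+\kappa\ge\frac34G_kQ_k$. □

**Theorem 2.2** *Suppose that* (H) *holds, and let $\Lambda=\log(F_0/F_m)$. With an absolute constant $C$, the* TMFR *method satisfies*

$$m^2\le\frac{C(1+1/\mu)^3}{\rho(1-\sigma)^2}\,\kappa\Lambda\Big(1+\Lambda+\mu\sum_{k<m}|r_k|\Big).\tag{16}$$

*In particular, for fixed $\mu$ and $\rho$, for $\sigma$ bounded away from $1$ and for $\varepsilon\le1/2$, it reaches $F_k\le\varepsilon^2F_0$ in $O((\sqrt\kappa+\sigma\kappa)\log(1/\varepsilon))$ iterations.*

*Proof* Let $\ell_k=1-F_{k+1}/F_k$, so that $\sum_{k<m}\ell_k\le\Lambda$. By (3), $\ell_kF_k\ge2\rho\tau_k\ge\rho(1-\sigma)/Q_k$. Lemma 2.2 gives

$$\sum_{k<m}\frac{G_k}{F_k}\le\frac{4(1+6/\mu)^2}{3\rho(1-\sigma)}\,\kappa\Lambda.$$

Put $U_k=F_kV_k$ and $\bar U=3+16/\mu$. Multiply the second identity in (12) by $F_{k+1}$ and use $q_k^2(1-\ell_k)\ge1-\ell_k-2\mu|r_k|$. This gives

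$$(1-\sigma)\frac{F_{k+1}}{G_{k+1}}\le U_{k+1}-U_k+\bar U(\ell_k+2\mu|r_k|).$$

Since $F_0/G_0\le2$,

$$(1-\sigma)\sum_{k<m}\frac{F_k}{G_k}\le2+\bar U\Big(1+\Lambda+2\mu\sum_{k<m}|r_k|\Big).$$

The Cauchy-Schwarz inequality proves (16). For the last claim, insert $\Lambda<2\log(1/\varepsilon)$ and $\sum|r_k|\le\sigma m$, and solve for $m$. □

**Corollary 2.1** *Let $f$ be $C^2$ near a stationary point $x^*$ whose Hessian is positive definite with condition number $\kappa$. Suppose that the* TMFR *iterates converge to $x^*$, satisfy* (3), *and have $\inf|r_k|>0$. Then*

$$\limsup_{k\to\infty}\,(f(x_k)-f(x^*))^{1/k}\le\exp\Big(-\frac{c}{\sqrt\kappa+\sigma\kappa}\Big),$$

*where $c>0$ depends only on $\mu$, $\rho$ and a lower bound for $1-\sigma$.*

*Proof* After a translation and a scaling of $f$, condition (H) holds from some index on, with $\eta=\inf|r_k|$ and $A$ a multiple of $\nabla^2f(x^*)$. Since $\sup q_k<1$, (14) and (15) eventually give $H_k\le2\bar H$ and $Y_k\le2\bar Y$. Apply the proof of Theorem 2.2 from that index and let $m\to\infty$. □

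**Remark 2.2** On a quadratic, the Wolfe conditions imply $|r_k|\le\max\{\sigma,1-2\rho\}$, so Theorem 2.2 covers them with this tolerance. If $\sigma\le1/4$, then (13) lets us take $\rho=1/8$ in (16). The bound deteriorates both as $\mu\to0$ and as $\mu\to\infty$, which suggests choosing $\mu$ of order one.

**Remark 2.3** For the linear conjugate gradient method, $H_k=0$. Identities of this kind go back to [3] and are used in the potential function of [23]. The point of (14) and (15) is that the factor $1/(1+\mu|r_k|)$ contracts $H_k$ and $Y_k$ in proportion to the disturbance caused by $r_k$.

## 3 Worst-case examples

In this section, $f$ is quadratic and the method satisfies (P1) and (P2). Implied constants depend only on $C_0$. We fix $\delta>0$ sufficiently small in terms of $C_0$. We then choose $\gamma_0\ge1/\delta$ such that $e^{\delta\gamma}\ge\gamma^2$ for all $\gamma\ge\gamma_0$. In the lemmas we assume that

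$$\gamma:=\sigma\kappa\ge\gamma_0,\qquad T:=e^{\delta\gamma}\le\delta\kappa.\tag{17}$$

It follows that $\gamma^2\le T$, $\sigma T\le\delta\gamma$ and $\sigma\sqrt\kappa\le\sqrt\delta$.

The examples have two phases. In the first, slightly short steps alternate with exact steps until $V_k\ge T$. In the second, every step is exact. Since $r_k\le0$ throughout, the first inequality in (3) holds for every $\rho\le1/2$.

Let $K_k=G_kQ_k+g_k^\top Av_k$. If $\vartheta_k=1$, then (6) gives

$$g_{k+1}^\top g_k=\tau_kK_k-r_kG_k.\tag{18}$$

When (P1) applies, $v_{k+1}=q_kv_k-g_{k+1}/G_{k+1}$ with $q_k$ between $p_k$ and $p_k/\vartheta_k$. In that case $\vartheta_{k+1}=1$ and

$$V_{k+1}=q_k^2V_k+\frac1{G_{k+1}},\qquad v_{k+1}^\top Av_k=\frac{q_k\vartheta_k-p_k}{\tau_k},\qquad K_{k+1}=G_{k+1}q_k\,v_{k+1}^\top Av_k.\tag{19}$$

The matrix $A$ will be diagonal with first entry $\kappa$. Let $\Pi=I-e_1e_1^\top$ and

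$$h_k=e_1^\top g_k,\qquad \chi_k=\frac{\sqrt\kappa\,e_1^\top v_k}{\|\Pi v_k\|_A},\qquad C_1=4(C_0+1),\qquad \chi_*=\frac1{4\sqrt{C_1}}.$$

If $\phi_k$ is the angle between $\Pi v_k$ and $\Pi v_{k+1}$ in the $A$-inner product, then

$$\chi_k\chi_{k+1}+\cos\phi_k=\frac{v_{k+1}^\top Av_k}{\|\Pi v_k\|_A\|\Pi v_{k+1}\|_A}.\tag{20}$$

**Definition 3.1** An index $k$ is *good* if

(a) $\vartheta_k=1$, $|K_k|\le\gamma$ and $|h_k|\le1$;

(b) $\chi_*/2\le|\chi_k|\le2\chi_*$ and $F_k\ge1/4$;

(c) $\|A^3\Pi x_k\|\le40$ and $\|A^3\Pi v_k\|\le40\|v_k\|$.

**Lemma 3.1** *Let $k$ be good with $V_k<T$, and take $r_k=-\sigma$ and $r_{k+1}=0$. Then $d_{k+1}$ and $d_{k+2}$ are descent directions, and the following statements hold.*

(i) *For $i=k,k+1$, the vector $G_{i+1}(v_{i+1}-q_iv_i)$ is a combination of $g_i$ and $g_{i+1}$ with coefficients of modulus at most $2$, for some $q_i\ge1/2$. Moreover, $V_{i+1}\ge q_i^2V_i$ and $\tau_i\le2/V_i$.*

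(ii) *We have $V_{k+2}\ge V_k+c\gamma$ and $F_k-F_{k+2}\lesssim1/V_k$. The point $\Pi x_{k+2}$ lies within $O(1/\kappa)$ of the line $\Pi x_k+\mathcal R\,\Pi v_k$.*

(iii) *If $F_{k+2}\ge1/4$, then* (a) *holds at $k+2$, $V_{k+2}\lesssim T$, and $\chi_{k+2}/\chi_k=1+O(\sigma+1/V_{k+2})$.*

*Proof* We write $0,1,2$ for $k,k+1,k+2$. Goodness gives $G_0\lesssim1$, $V_0\ge1/G_0\gtrsim1$ and $Q_0=(1+\chi_0^2)\|\Pi v_0\|_A^2\asymp V_0$.

Step I. The short step. Here $\tau_0=(1-\sigma)/Q_0$, so $\|A^3\Pi x_1\|\lesssim1$ and

$$(h_1-h_0)^2=\kappa\tau_0^2Q_0\frac{\chi_0^2}{1+\chi_0^2}\asymp\frac{\kappa}{V_0}\ge\frac1\delta.$$

Thus $G_1\asymp h_1^2\asymp\kappa/V_0$, and (P2) applies. It gives

$$v_1=q_0v_0-\tilde g/G_1,\qquad \tilde g=(1+a_1)g_1-a_3g_0,\qquad q_0=(1+a_2)p_0,$$

with $\|\tilde g-g_1\|\le\frac32C_0\sigma\|g_1\|$. By (18), $|g_1^\top g_0|\lesssim\gamma/V_0+\sigma\lesssim\sigma G_1$. Hence $p_0$, $q_0$ and $\vartheta_1$ are all $1+O(\sigma)$. Since $v_0^\top\tilde g=O(\sigma)$,

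$$V_1=q_0^2V_0+(1+O(\sigma))/G_1.$$

So $V_1\ge q_0^2V_0$ and $V_1\asymp V_0$. Using $p_0\le3/2$ and $\|y_0\|\le\frac32\|g_1\|$, we also obtain

$$|v_1^\top y_0|=\big|q_0(1-\sigma)-p_0-(\tilde g-g_1)^\top y_0/G_1\big|\le C_1\sigma.\tag{21}$$

Next,

$$\|A^2\Pi(v_1-q_0v_0)\|\lesssim1/G_1\lesssim V_0/\kappa.\tag{22}$$

Therefore $\phi_0^2\lesssim V_0/\kappa^2\le\sigma$, and $\|\Pi v_1\|_A/\|\Pi v_0\|_A=1+O(\sqrt\sigma)$. By (21), $v_1^\top Av_0=O(\sigma V_0)$. So (20) gives

$$\chi_0\chi_1=-1+O(\sigma).\tag{23}$$

Consequently $Q_0/Q_1=(1+O(\sqrt\sigma))\chi_0^2$. Since $\chi_0^2\le1/(4C_1)$, the exact step $\tau_1=\vartheta_1/Q_1$ satisfies

$$\tau_1\asymp1/V_0,\qquad \tau_1/\tau_0\le1/(2C_1).\tag{24}$$

Step II. The exact step. From (22) and (24) we get $\|A^2\Pi x_2\|\lesssim1$ and the last two claims of (ii). Since $g_2^\top v_1=0$,

$$-g_2^\top\tilde g=-G_1q_0\,g_2^\top v_0=G_1q_0\Big(\sigma-\frac{\tau_1}{\tau_0}v_1^\top y_0\Big)\asymp\sigma G_1,$$

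by (21) and (24). We have $|e_1^\top\tilde g|\asymp\|g_1\|$, while $\Pi\tilde g$ and $\Pi g_2$ have bounded norms. Hence

$$|h_2|\lesssim\sigma\|g_1\|+1/\|g_1\|\lesssim\sqrt\delta.$$

So $|h_2|\le1$ and $G_2\lesssim1$. Then $|g_2^\top(\tilde g-g_1)|\lesssim\sigma\|g_1\|\lesssim\sqrt\delta\,\sigma G_1$, and

$$(p_1-1)G_2=-g_2^\top g_1\asymp\sigma G_1\asymp\gamma/V_0.\tag{25}$$

Thus (P1) applies, with $q_1=(1+O(\sigma))p_1$. This completes (i). By (19) and (25),

$$V_2\ge q_0^2q_1^2V_0\ge(1-O(\sigma))(V_0+2c\gamma)\ge V_0+c\gamma,$$

because $\sigma V_0\le\delta\gamma$. This completes (ii).

Step III. Suppose that $F_2\ge1/4$. Then $G_2\asymp1$ and $q_1\lesssim1+\gamma/V_0$. So $V_2\asymp q_1^2V_0\lesssim V_0+\gamma^2\lesssim T$. Also $\|\Pi(v_2-q_1v_1)\|_A\lesssim1$, whereas $q_1^2\|\Pi v_1\|_A^2\asymp V_2\gtrsim\gamma$. Hence $\phi_1^2\lesssim1/V_2$.

By (19), $v_2^\top Av_1=O(\sigma q_1V_0)$ and $|K_2|\lesssim\sigma V_2\lesssim\delta\gamma$. This proves (a) at the index $2$. Finally, (20) gives $\chi_1\chi_2=-1+O(\sigma+1/V_2)$. Dividing by (23) proves (iii). □

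We now iterate this lemma. For a constant $C_2\ge1$, put

$$W(\lambda)=\prod_{0\le j\le C_2T/\gamma}\Big(1+C_2\sqrt{\frac{\lambda}{1+\gamma j}}\Big)^5.$$

Let $\lambda_i\in[1,\kappa]$ and $m_i\ge0$, for $4\le i\le n$, satisfy

$$\sum_{i\ge4}m_i\lambda_i^6W(\lambda_i)^2\le\delta.\tag{26}$$

The case $n=3$ is allowed. The test problem is

$$A=\operatorname{diag}(\kappa,1,3,\lambda_4,\dots,\lambda_n),\qquad g_0=\big(2\chi_*/\sqrt\kappa,\,1,\,1,\sqrt{\lambda_4m_4},\dots,\sqrt{\lambda_nm_n}\big)^\top.\tag{27}$$

The recurrences for $x_k$ and $v_k$ define polynomials with $x_k=P_k(A)x_0$ and $v_k=R_k(A)x_0$, starting from $P_0=1$ and $R_0(\lambda)=-\lambda/G_0$. They satisfy $\deg P_k\le k$ and $P_k(0)=1$. We write $\|x\wedge v\|^2=\|x\|^2\|v\|^2-(x^\top v)^2$.

**Lemma 3.2** *There is a constant $C_2=C_2(C_0)$ such that every problem* (26)–(27) *has a run with $r_k\in\{-\sigma,0\}$ that reaches an index $l$ at which*

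$$\vartheta_l=1,\qquad K_l=0,\qquad \tfrac15\le F_l\le F_0\le2,\qquad V_l\lesssim T\lesssim\Omega:=\|x_l\wedge v_l\|^2,$$

*and*

$$|P_l(\lambda)|+\frac{|R_l(\lambda)|}{\sqrt{\lambda V_l}}\le W(\lambda)\qquad(\lambda>0).\tag{28}$$

*Proof* We have $F_0\le2$, $K_0=0$, $V_0\le1/2$ and $|\chi_0|=(1+O(\delta))\chi_*$. Together with (26), this shows that $0$ is good. We apply Lemma 3.1 at $k=0,2,4,\dots$ while $V_k<T$, and prove by induction that each new even index is good.

Suppose that the lemma has been applied at $0,2,\dots,2J-2$. By (ii), $V_{2j}\gtrsim1+\gamma j$ for $j\le J$. Since $V_{2J-2}<T$,

$$J\lesssim T/\gamma,\qquad \sigma J\lesssim\delta,\qquad \sum_{j=1}^J\frac1{V_{2j}}\lesssim\frac{\log T}{\gamma}=\delta.\tag{29}$$

The last claim of (ii), applied to the second and third coordinates, gives

$$F_2\ge\min_s\{(1-s)^2+3(\tfrac13-s)^2\}-O(1/\kappa)=\tfrac13-O(1/\kappa).$$

By (ii) and (29), $F_{2J}\ge\frac13-O(\delta)\ge\frac14$. Now (iii) and (29) give (a) and $|\chi_{2J}|=(1+O(\delta))\chi_*$. So (b) holds too.

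To prove (c), let $E_k=|P_k(\lambda)|+|R_k(\lambda)|/\sqrt{\lambda V_k}$ and $z_k=\sqrt{\lambda/V_k}$. By (i) and $G_{k+1}\gtrsim1$,

$$|P_{k+1}|\le|P_k|+2z_kE_k,\qquad \frac{|R_{k+1}|}{\sqrt{\lambda V_{k+1}}}\le\frac{|R_k|}{\sqrt{\lambda V_k}}+Cz_k(|P_k|+|P_{k+1}|).$$

Hence $E_{k+1}\le(1+C'z_k)^2E_k$. Also $E_0\le1+\sqrt\lambda$ and $V_k\gtrsim1+\gamma\lfloor k/2\rfloor$. None of these constants depends on $C_2$. We may therefore choose $C_2$ so that $E_{2J}\le W$, with room for one further step of the same kind.

By (26), the coordinates $i\ge4$ then contribute at most $\delta$ to $\|A^3\Pi x_{2J}\|^2$, and at most $\delta V_{2J}$ to $\|A^3\Pi v_{2J}\|^2$. The second and third coordinates contribute at most $27^2F_0$ and $27^2V_{2J}$. This proves (c) and closes the induction.

By (29), the process stops at a good index $m$ with $T\le V_m\lesssim T$. Take one more exact step and let $l=m+1$. Then $\tau_m\le1/T$, so $F_l\ge1/5$. By (18), $|g_l^\top g_m|\le\gamma/T\le\delta$. Hence (P1) applies with $q_m=p_m\in[1/2,2]$. From (19), $\vartheta_l=1$, $K_l=0$ and $V_l\lesssim T$. This step also has the properties in (i), which gives (28).

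Finally, write $v_m=\xi x_m+u$ with $u\perp x_m$. The relation $-1=\xi F_m+g_m^\top u$ gives $|\xi|\lesssim1+\|u\|$, so $\|u\|\gtrsim\sqrt T$. Since $\|x_m\|\ge F_m/\|g_m\|\gtrsim1$, we get $\|x_m\wedge v_m\|\gtrsim\sqrt T$. Now

$$x_l\wedge v_l=q_m\,x_m\wedge v_m-x_l\wedge g_l/G_l,$$

and the last term has norm at most $1$. Thus $\Omega\gtrsim T$. □

The next lemma shows that exact steps cannot repair the damage. The method behaves as if $A$ had eigenvalues throughout $[1/\Omega,1)$. The matrix $M_k$ in the proof is modeled on the Lax matrices of the discrete Neumann system (see [24]), and the comparison with an enlarged spectrum is in the spirit of [20]. No result from these papers is needed.

**Lemma 3.3** *If all steps from the index $l$ on are exact, then the run does not terminate, and for $k\ge l$,*

$$F_{k+1}\ge(1-16/\Omega)F_k,\qquad (1-\theta)P_k(\theta)^2\lesssim W(\theta)^2F_k\quad(1/\Omega\le\theta<1).\tag{30}$$

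*Proof* By (18) and (19), as long as the run continues we have $K_k=0$, $p_k=1$ and $v_{k+1}=v_k-g_{k+1}/G_{k+1}$. Let $B=\theta A(A-\theta I)^{-1}$ and

$$M(x,v)=\begin{pmatrix}x^\top(A+B)x&x^\top Bv-\frac12\\ x^\top Bv-\frac12&v^\top Bv\end{pmatrix},\qquad S=\begin{pmatrix}1&\tau_k\\0&1\end{pmatrix},\qquad S'=\begin{pmatrix}1&0\\-\theta/G_{k+1}&1\end{pmatrix}.$$

Put $M_k=M(x_k,v_k)$ and $M'=M(x_{k+1},v_k)$. Since $F_{k+1}=F_k-\tau_k$, we have $M'=SM_kS^\top$. From $BA=\theta(A+B)$ and $g_{k+1}^\top v_k=0$,

$$x_{k+1}^\top Bg_{k+1}=\theta M'_{11},\qquad v_k^\top Bg_{k+1}=\theta\big(M'_{12}+\tfrac12\big),\qquad g_{k+1}^\top Bg_{k+1}=\theta G_{k+1}+\theta^2M'_{11}.$$

These identities give $M_{k+1}=S'M'S'^\top$.

We have $B\succeq\theta I$, and the squared distance from $v_l$ to the line $\mathcal Rx_l$ is at least $\Omega/F_l$. For $\theta\Omega\ge1$, it follows that

$$M_l\succeq\begin{pmatrix}F_l&-\frac12\\-\frac12&\theta\Omega/F_l\end{pmatrix}\succeq\frac12\begin{pmatrix}F_l&0\\0&\theta\Omega/F_l\end{pmatrix}.\tag{31}$$

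So all the matrices $M'$ and $M_k$ are positive definite, with the same determinant. In particular, $x_k$ never vanishes.

For $\theta=1/2$ we have $B\preceq I$, and hence $2F_kV_k\ge\det M_k\ge\Omega/8$. Since $\tau_k\le1/V_k$, this proves the first inequality in (30).

The vector $\zeta_k=(P_k(\theta),R_k(\theta))^\top$ satisfies $\zeta_{k+1}=S'S\zeta_k$. Thus $\zeta_k^\top M_k^{-1}\zeta_k$ is constant. By (28), (31) and $V_l\lesssim\Omega$, its value is $O(W(\theta)^2)$. The second inequality follows from

$$P_k(\theta)^2\le(M_k)_{11}\,\zeta_k^\top M_k^{-1}\zeta_k,\qquad (M_k)_{11}\le\frac{F_k}{1-\theta}.\qquad\square$$

**Theorem 3.1** *Suppose that* (P1) *and* (P2) *hold. There are positive constants $c$, $C$, $\varepsilon_0$ and $\kappa_0$, depending only on $C_0$, with the following properties.*

(i) *For $\kappa\ge2$, $0\le\sigma\le1/2$ and $0<\varepsilon\le\varepsilon_0$,*

$$N(\kappa,\sigma,\varepsilon)\ge c\min\{\kappa,\sqrt\kappa\,e^{c\sigma\kappa}\}\log(1/\varepsilon).$$

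(ii) *If $\kappa\ge\kappa_0$ and $\sigma\ge C(\log\kappa)/\kappa$, then for $A=\operatorname{diag}(\kappa,1,3)$ there is a run with $-\sigma\le r_k\le0$ such that $F_k\ge\frac1{10}(1-C/\kappa)^kF_0$ for all $k$.*

*Proof* Decrease $\sigma$, if necessary, so that $\gamma=\sigma\kappa\le\delta^{-1}\log(\delta\kappa)$. In case (ii) we then have (17) with $T=\delta\kappa$. The claim follows from Lemmas 3.2 and 3.3 with $n=3$.

For (i), suppose first that $\sigma\kappa<\gamma_0$ or $\delta^{-1}\log(\delta\kappa)<\gamma_0$. With exact steps the method is the linear conjugate gradient method. Its worst-case value of $(F_k/F_0)^{1/2}$ is at least $((\sqrt\kappa-1)/(\sqrt\kappa+1))^k$ [12], and this is enough. In the remaining case (17) holds. It suffices to find, for every $k_0$, a problem on which

$$F_k\ge c\exp\big(-Ck/\sqrt{\kappa T}\big)\qquad(k\le k_0).\tag{32}$$

Step I. A polynomial inequality. Choose $\theta_0=C_3/T$, with $C_3=C_3(C_0)\ge1$ such that Lemma 3.2 guarantees $\Omega\ge1/\theta_0$. For small $\delta$, $\theta_0\le1/4$. Let $\omega$ be the distribution of $\lambda\in[\theta_0,\kappa]$ when $1/\lambda$ has the arcsine distribution on $[1/\kappa,1/\theta_0]$. Its density is bounded by an absolute constant on $[1/2,1]$, and

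$$\omega([\lambda,\kappa])=\frac2\pi\arcsin\sqrt{\frac{1/\lambda-1/\kappa}{1/\theta_0-1/\kappa}}\le\sqrt{\theta_0/\lambda}.\tag{33}$$

We use two classical facts about the arcsine distribution on $[a,b]\subset(0,\infty)$; see [25]. The mean of $\log|u-z|$ is at least $\log((b-a)/4)$ for every complex $z$, and the mean of $\log u$ is $2\log((\sqrt a+\sqrt b)/2)$. Applying them to the monic polynomial $u^kP_k(1/u)$ gives

$$\int\log|P_k|\,d\omega\ge-k\log\frac{\sqrt\kappa+\sqrt{\theta_0}}{\sqrt\kappa-\sqrt{\theta_0}}\ge-3k\sqrt{\theta_0/\kappa}.\tag{34}$$

Step II. Choice of the spectrum. Define

$$\psi(\lambda)=\begin{cases}(1-\lambda)W(\lambda)^{-2},&\theta_0\le\lambda<1,\\ \delta\lambda^{-6}W(\lambda)^{-2},&1\le\lambda\le\kappa.\end{cases}$$

Let $\lambda_i$ and $m_i$ be the nodes and weights of a Gauss quadrature for $\psi\,d\omega$ on $[1,\kappa]$, formed in the variable $\sqrt\lambda$. Since $W$ is a polynomial in $\sqrt\lambda$, we can make the rule exact for $\lambda^6W^2$ and for all polynomials in $\lambda$ of degree at most $2k_0$. Then (26) holds, and for $k\le k_0$,

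$$\int_1^\kappa P_k^2\psi\,d\omega=\sum_{i\ge4}m_iP_k(\lambda_i)^2\le F_k.$$

Together with (30), this gives

$$\int P_k^2\psi\,d\omega\lesssim F_k\qquad(l\le k\le k_0).\tag{35}$$

Step III. A bound on $\int\log\psi\,d\omega$. By (33), for $\xi>0$,

$$\int\log\big(1+\xi\sqrt{\lambda/\theta_0}\big)\,d\omega\le\int_0^\infty\frac{\xi\min\{1,1/s\}}{1+\xi s}\,ds\le\xi\big(1+\log(1+1/\xi)\big).$$

In the factors of $W$ we have $\xi=C_2\sqrt{\theta_0/(1+\gamma j)}\gtrsim1/T$. Therefore

$$\int\log W\,d\omega\lesssim\frac{\log T}{\sqrt T}\sum_{0\le j\le C_2T/\gamma}(1+\gamma j)^{-1/2}\lesssim\frac{\log T}{\sqrt T}+\frac{\log T}{\gamma}\lesssim1.$$

Also $\int_{\theta_0}^1|\log(1-\lambda)|\,d\omega\lesssim1$. By (33) and $\theta_0\lesssim\delta^2$,

$$\int_1^\kappa\log(\lambda^6/\delta)\,d\omega\le\sqrt{\theta_0}\,\big(12+\log(1/\delta)\big)\lesssim1.$$

Hence $\int\log\psi\,d\omega\ge-C$. Jensen's inequality, (34) and (35) now give (32) for $l\le k\le k_0$. For $k<l$ it holds because $F_k\ge1/5$. □

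**Corollary 3.1** *Fix $\mu\ge0$ and $0<\varepsilon\le\varepsilon_0$. For* TMPRP1, TMPRP2, HZ *and* DK, *the estimate* (5) *holds for all $\kappa\ge2$ and $0\le\sigma\le1/2$. In particular, as $\kappa\to\infty$:*

- *$N=O(\sqrt\kappa)$ if and only if $\sigma=O(1/\kappa)$;*
- *$N=\kappa^{1/2+o(1)}$ if and only if $\sigma=o((\log\kappa)/\kappa)$;*
- *$N\asymp\kappa$ if $\sigma\ge C(\log\kappa)/\kappa$.*

*Proof* Combine Lemma 2.1 with Theorems 2.1 and 3.1. □

## 4 Conclusion

Agreement with the PRP method under exact line searches gives very little protection against inexact ones. On quadratics and at fixed accuracy, the worst-case complexity of TMPRP1, TMPRP2, HZ and DK passes from $\sqrt\kappa$ to $\kappa$ as the tolerance grows from order $1/\kappa$ to order $(\log\kappa)/\kappa$. Sun and Liu asked how their parameter should be chosen. With the PRP numerator, no fixed value changes this picture. With the FR numerator, every fixed $\mu>0$ preserves the $\sqrt\kappa$ rate up to tolerances of order $\kappa^{-1/2}$.

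These are worst-case results in exact arithmetic, and the lower bound does not cover periodic or Powell restarts, which violate (P1). The constants in Theorem 2.1 depend on $\varepsilon$. For PRP, PRP+, HS and TMPRP3 we have proved only the lower bound. We have not determined whether the term $\sigma\kappa$ in Theorem 2.2 is sharp.
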